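# RESTARTED GMRES WITH EIGENVECTORS CONVERGES AT A DEFLATED RATE IN SECTORS OF HALF-ANGLE LESS THAN π/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted GMRES is often augmented with $k$ harmonic Ritz vectors, in the expectation that they will remove the effect of the small eigenvalues. We prove that this happens, in exact arithmetic and for fixed $k$, when the Hermitian part of the matrix is positive definite and the field of values lies in a sector of half-angle less than $\pi/6$. Up to a constant factor in the exponent, the convergence bound has the form familiar from exact deflation. Its effective condition number is the norm of the matrix divided by the mean of the $k+1$ smallest eigenvalues of the Hermitian part. Nothing is assumed about the accuracy of the saved vectors, gaps in the spectrum, diagonalizability, the right-hand side, or the restart length. For complex matrices the result is false for every half-angle greater than $\pi/6$. A safeguarded restart satisfies a similar bound for every half-angle less than $\pi/2$.

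**Key words.** GMRES, deflated restarting, harmonic Ritz vectors, field of values, nonsymmetric systems

**AMS subject classifications.** 65F10, 65F15, 15A60

## 1. Introduction.

Morgan [13] proposed saving a few approximate eigenvectors whenever GMRES [18] is restarted during the solution of an $n$ by $n$ system $Ax=b$. His method is mathematically equivalent to the widely used GMRES-DR [14], [15]. We ask whether the vectors that it actually computes give the convergence expected from deflation. This section gives background and states the main bound. Section 2 finds a quantity that decreases at every restart, and §3 derives the rate of convergence. Section 4 has examples, including one that shows the angle condition is sharp. Section 5 gives a safeguard for matrices that violate the condition.

Fix $m,k\ge1$ with $k<n$, and let $l=m+k$. Write $\mathcal K_j(v)=\mathrm{Span}\{v,Av,\dots,A^{j-1}v\}$. The iteration between restarts is called a run.

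GMRES WITH EIGENVECTORS

1. *Start:* Let $x_0=0$, $r_0=b$, $\mathcal S=\mathcal K_l(b)$, and $t=1$.
2. *Minimize:* Choose $x_t\in x_{t-1}+\mathcal S$ to minimize the norm of $r_t=b-Ax_t$. Stop if $r_t=0$.
3. *Form approximate eigenvectors:* Find the harmonic Ritz pairs, defined by $0\neq y\in\mathcal S$ and $Ay-\theta y\perp A\mathcal S$. Order them so that $|\theta_1|\le\dots\le|\theta_l|$. Let $\mathcal Y_t$ be the span of the first $k$ vectors.
4. *Restart:* Let $\mathcal S=\mathcal K_m(r_t)+\mathcal Y_t$, increase $t$, and go to 2.

Ties are broken arbitrarily, and generalized eigenvectors of the reduced problem are used for multiple values. The discarded values $\theta_{k+1},\dots,\theta_l$ are called the *shifts*. We assume exact complex arithmetic, so $k$ is not adjusted to keep conjugate pairs together.

Suppose $A=Z\Lambda Z^{-1}$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Theorem 1 of [13] says that a run using the first $k$ *exact* eigenvectors multiplies the residual norm by at most

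$$2\|Z\|\|Z^{-1}\|\Big(1-\frac{2}{\sqrt{\lambda_n/\lambda_{k+1}}+1}\Big)^m. \tag{1}$$

Theorem 2 of [13] and later analyses [7], [16], [17], [19] allow a nearly invariant subspace, but its accuracy is a hypothesis. Spillane and Szyld [21] give field of values bounds for a deflation space that is computed beforehand. The bounds for ordinary restarted GMRES [4], [8] do apply to the algorithm above, but they show no benefit from the saved vectors.

The theory of restarted eigenvalue methods does not supply the missing hypothesis. Sorensen's convergence theorem for exact shifts [20] is for symmetric matrices. The nonsymmetric bounds in [3] depend on where the shifts fall, and exact shifts can fail [9]. We know of no published bound for nonnormal matrices that guarantees a deflated rate from an arbitrary start.

Let $H=(A+A^*)/2$ have eigenvalues $h_1\le\dots\le h_n$, and define

$$\eta=\frac{h_1+\dots+h_{k+1}}{k+1},\qquad \kappa=\frac{\|A\|}{h_1},\qquad \kappa_e=\frac{\|A\|}{\eta}.$$

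Let $W(A)$ be the field of values, and let $S_\alpha=\{\rho e^{i\phi}:\rho\ge0,\ |\phi|\le\alpha\}$. Our hypothesis is

$$h_1>0,\qquad W(A)\subset S_\alpha,\qquad 0\le\alpha<\pi/6. \tag{2}$$

Under (2), Theorem 2 below shows that for every $b$, $m$, $k$, and $t$,

$$\frac{\|r_t\|}{\|b\|}\le(2\kappa)^k\exp\Big(-c\,t\,\min\Big\{\frac{m}{\kappa_e^{\gamma}},\frac{m^{1/\gamma}}{\kappa_e}\Big\}\Big). \tag{3}$$

Here $\gamma=\pi/(2\pi-2\alpha)<3/5$, and $c>0$ depends only on $\alpha$. If the hypothesis of (1) also holds, we may take $\gamma=1/2$, with $c$ depending also on $\|Z\|\|Z^{-1}\|$.

Note that $\eta\ge h_{k+1}/(k+1)$, and that $\eta\ge h_{j+1}/2$ when $k\ge2j$. So however small $h_1,\dots,h_k$ are, they cause only a delay that is logarithmic in $\kappa$. A delay of this kind also appears in bounds for unrestarted methods [1].

The proof does not first show that the approximate eigenvectors converge. It follows the volume spanned by the saved Krylov vectors. Convergence of eigenvectors is then a consequence.

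## 2. A volume that decreases at each restart.

We assume (2) in §§2 and 3 unless stated otherwise, and we consider only runs that end with a nonzero residual. Write $(y,z)=z^*y$ and $\operatorname{Re}X=(X+X^*)/2$. Let $\mathcal P_j$ be the set of polynomials of degree at most $j$ with $p(0)=1$.

If $W(X)\subset S_\alpha$ with $\alpha<\pi/2$, then $X=(\operatorname{Re}X)^{1/2}(I+iJ)(\operatorname{Re}X)^{1/2}$, where $J$ is Hermitian and $\|J\|\le\tan\alpha$. Hence

$$|(Xy,z)|\le\sec\alpha\,\big(\operatorname{Re}(Xy,y)\big)^{1/2}\big(\operatorname{Re}(Xz,z)\big)^{1/2}. \tag{4}$$

The sector condition passes to inverses and to compressions onto subspaces. Under (2), $\sec^2\alpha\le4/3$.

From the harmonic Ritz values of run $t$, define

$$\pi_t(z)=\prod_{i\le k}(1-z/\theta_i),\qquad s_t(z)=\prod_{j>k}(1-z/\theta_j),\qquad v_t=s_t(A)v_{t-1},\qquad v_0=b.$$

The Krylov structure in the first lemma is due to Morgan [14]; see also [7]. We give a proof because it introduces operators that are needed later.

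LEMMA 1. *Run $t$ uses the subspace $\mathcal K_l(v_{t-1})$, and $r_t$ is the shortest vector $q(A)v_{t-1}$ with $q\in\mathcal P_l$. Also $r_t=\pi_t(A)v_t$ and $\mathcal Y_t=\mathcal K_k(v_t)$. The harmonic Ritz values lie in $S_\alpha$ and satisfy*

$$\operatorname{Re}(\theta_1+\dots+\theta_i)\ge h_1+\dots+h_i,\qquad h_1\le|\theta_i|\le\tfrac43\|A\|\qquad(1\le i\le l). \tag{5}$$

*Proof.* Let $v=v_{t-1}$. Assume inductively that $\mathcal S=\mathcal K_l(v)$ and $r_{t-1}-v\in A\mathcal S$. Let $P$ be the orthogonal projector onto $\mathcal U=A\mathcal S$. Then $r_t=v-Pv=q(A)v$ for the minimizing $q\in\mathcal P_l$. Since $r_t\ne0$, the space $\mathcal K_{l+1}(v)=\mathcal U\oplus\mathrm{Span}\{r_t\}$ has dimension $l+1$. Define

$$B=PA^{-1}|_{\mathcal U},\qquad G=B^{-1},\qquad T=G\oplus0\ \text{ on }\mathcal K_{l+1}(v).$$

The inverse exists because $\operatorname{Re}B$ is positive definite. All three operators have field of values in $S_\alpha$.

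For $y\in\mathcal S$ we have $BAy=Py$, so $Ty=GPy=Ay$. It follows that $(\theta,y)$ is a harmonic Ritz pair exactly when $(\theta,Ay)$ is an eigenpair of $G$. It also follows that

$$p(T)v=p(A)v\quad\text{if }\deg p\le l. \tag{6}$$

Thus $v$ is a cyclic vector for $T$. Since $Tq(T)v=Tr_t=0$, the polynomial $zq(z)$ is a scalar multiple of the characteristic polynomial of $T$. So $q=\pi_ts_t$, and $r_t=\pi_t(A)v_t$.

Because $T$ is cyclic, its only invariant subspace with eigenvalues $\theta_1,\dots,\theta_k$ is the range of $Ts_t(T)$. This range is $A\mathcal K_k(v_t)$, so $\mathcal Y_t=\mathcal K_k(v_t)$. The degree of $\pi_t$ is exactly $k$. Therefore $\mathcal Y_t+\mathcal K_m(r_t)=\mathcal K_l(v_t)$ and $r_t-v_t\in A\mathcal Y_t$, which completes the induction.

For $y\in\mathcal S$, we have $(GPy,Py)=(Ay,y)$ and $\|Py\|\le\|y\|$. By the Courant–Fischer theorem, the $i$th smallest eigenvalue of $\operatorname{Re}G$ is at least $h_i$. Taking the trace of $G$ on an invariant subspace and using Ky Fan's minimum principle gives the lower bounds in (5). Finally, a harmonic Ritz pair satisfies $\|Ay\|^2=\theta(y,Ay)$, while (4) gives

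$$\|Ay\|^2\le\sec^2\alpha\,\|A\|\,(Hy,y). \tag{7}$$

This proves the upper bound. ∎

Let $D(v)$ be the volume spanned by $v,Av,\dots,A^kv$, that is, the square root of their Gram determinant. It is a product of powers of $\|v\|$ and of Arnoldi subdiagonal entries. Products of subdiagonal entries have also been used to measure the progress of the shifted QR algorithm [2]. The next lemma shows that $D$ controls the residual.

LEMMA 2. *Let $A$ be any nonsingular matrix. Suppose $\|r\|\le\|p(A)v\|$ for all $p\in\mathcal P_k$, and $D(v)\le\epsilon^{k+1}D(b)$ with $\epsilon\ge 0$. Then*

$$\|r\|\le(\|A\|\|A^{-1}\|)^{k/2}\,\epsilon\,\|b\|.$$

*Proof.* The volume $D(v)$ is the product, over $0\le i\le k$, of the distances from $A^iv$ to $\mathrm{Span}\{A^{i+1}v,\dots,A^kv\}$. The $i$th distance has the form $\|A^ip(A)v\|$ with $p\in\mathcal P_k$, so it is at least $\|A^{-1}\|^{-i}\|r\|$. On the other hand, $D(b)\le\prod_{i=0}^k\|A\|^i\|b\|$. ∎

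The main estimate concerns the effect of the shifts on volumes. It bounds a nonnormal problem of any size by a product of two-dimensional problems.

LEMMA 3. *Let $X$ have eigenvalues $\mu_1,\dots,\mu_p,\nu_1,\dots,\nu_m$, counted with multiplicity, and let $W(X)\subset S_\alpha$ with $\alpha<\pi/2$. Then the product of the $p$ largest singular values of $F=\prod_j(X-\nu_jI)$ is at most*

$$\prod_{i=1}^p\prod_{j=1}^m\big(|\mu_i|^2+|\nu_j|^2-2|\mu_i||\nu_j|\cos2\alpha\big)^{1/2}.$$

*Proof.* We may assume the eigenvalues are distinct. The general case follows by slightly enlarging $\alpha$, adding a small positive multiple of $I$, perturbing the diagonal of a Schur form, and taking limits.

First let $y$ and $z$ be unit eigenvectors for eigenvalues $\mu\ne\nu$, and let $\cos\phi=|(y,z)|$. Let $\zeta=e^{\pm i(\pi/2-\alpha)}$, $\mu'=\zeta\mu$, and $\nu'=\zeta\nu$. The matrix $\operatorname{Re}(\zeta X)$ is positive semidefinite. The Cauchy–Schwarz inequality for its form gives the classical half-plane estimate

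$$|\mu'+\overline{\nu'}|^2\cos^2\phi\le4\operatorname{Re}\mu'\operatorname{Re}\nu'=|\mu'+\overline{\nu'}|^2-|\mu-\nu|^2.$$

Choose the sign in $\zeta$ to be that of $\psi=\arg\mu+\arg\nu$. Then $|\mu'+\overline{\nu'}|^2=|\mu|^2+|\nu|^2-2|\mu||\nu|\cos(2\alpha-|\psi|)$. Since $|\psi|\le2\alpha$,

$$\frac{|\mu-\nu|}{\sin\phi}\le\big(|\mu|^2+|\nu|^2-2|\mu||\nu|\cos2\alpha\big)^{1/2}. \tag{8}$$

Now let $y_i$ and $z_j$ be eigenvectors for $\mu_i$ and $\nu_j$. Let $V_{ij}$ be the volume spanned by $y_1,\dots,y_i,z_1,\dots,z_j$, with $V_{00}=1$. Project $y_i$ and $z_j$ onto the orthogonal complement of the invariant subspace $\mathrm{Span}\{y_1,\dots,y_{i-1},z_1,\dots,z_{j-1}\}$. The projections are eigenvectors of the compression of $X$, with eigenvalues $\mu_i$ and $\nu_j$. So (8) applies to the angle $\phi_{ij}$ between them. Also

$$\sin\phi_{ij}=\frac{V_{ij}V_{i-1,j-1}}{V_{i,j-1}V_{i-1,j}},\qquad\text{and so}\qquad\prod_{i,j}\sin\phi_{ij}=\frac{V_{pm}}{V_{p0}V_{0m}}.$$

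The kernel of $F$ is the span of the $z_j$. The projections of $y_1,\dots,y_p$ onto its orthogonal complement span the volume $V_{pm}/V_{0m}$. Their images under $F$ span the volume $V_{p0}\prod_{i,j}|\mu_i-\nu_j|$. The ratio of these volumes is the product of the nonzero singular values of $F$. It equals $\prod_{i,j}|\mu_i-\nu_j|/\sin\phi_{ij}$, and (8) finishes the proof. ∎

Lemma 3 will be enough unless all of the saved values are much smaller than $h_{k+1}$. The next two lemmas are for that case.

LEMMA 4. *If $h_k\le h_{k+1}/10$, then $A$ has an invariant subspace $\mathcal W$ of codimension $k$ on which $(Hw,w)\ge\frac{10}{11}h_{k+1}\|w\|^2$.*

*Proof.* Scale so that $h_{k+1}=1$. In an orthonormal eigenbasis, $H=\mathrm{diag}(H_1,H_2)$, where $H_1$ is $k$ by $k$, $\|H_1\|\le1/10$, and $H_2\ge I$. Partition $A=H^{1/2}(I+iJ)H^{1/2}$ in the same way. Consider the subspace of vectors with first block $YH_2^{-1/2}y$ and second block $y$. It is invariant if $Y$ satisfies the Riccati equation

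$$Y=\big(iH_1^{1/2}J_{12}+A_{11}YH_2^{-1}-iYJ_{21}H_1^{1/2}YH_2^{-1}\big)(I+iJ_{22})^{-1}.$$

For $\|Y\|\le10^{-1/2}$, the right-hand side has norm at most

$$10^{-1/2}\big(\tan\alpha+\tfrac1{10}\sec\alpha+\tfrac1{10}\tan\alpha\big)\le10^{-1/2}.$$

Brouwer's theorem gives a solution in this ball. On the corresponding subspace, $(Hw,w)\ge\|y\|^2\ge\frac{10}{11}\|w\|^2$. ∎

LEMMA 5. *Suppose $\dim\mathcal K_{m+1}(u)=m+1$ and $(Hy,y)\ge\sigma\|y\|^2$ on $\mathcal K_m(u)$, with $\sigma>0$. Let $p\in\mathcal P_m$ minimize $\|p(A)u\|$, and let $\tilde\tau$ be the real part of the trace of the compression of $A^{-1}$ onto $A\mathcal K_m(u)$. Then the zeros $\xi_j$ of $p$ lie in $S_\alpha$, and*

$$|\xi_j|\ge\sigma,\qquad\sum_j\operatorname{Re}\frac1{\xi_j}=\tilde\tau,\qquad\|p(A)u\|\le e^{-\sigma\tilde\tau/2}\|u\|.$$

*Proof.* The statements about the zeros follow from the proof of Lemma 1, applied to $\mathcal K_m(u)$.

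Choose orthonormal $u_1,\dots,u_m$ such that the first $i$ of them span $A\mathcal K_i(u)$. Let $y_i=A^{-1}u_i$ and $a_i=\operatorname{Re}(y_i,u_i)$. Then $\sum a_i=\tilde\tau$ and $a_i\ge\sigma\|y_i\|^2$. Let $f_i$ be the normalized GMRES residual after $i-1$ steps. Since $y_i\in A\mathcal K_{i-1}(u)\oplus\mathrm{Span}\{f_i\}$,

$$a_i\le|(y_i,f_i)|\,|(f_i,u_i)|\le(a_i/\sigma)^{1/2}|(f_i,u_i)|.$$

So step $i$ multiplies the squared residual norm by $1-|(f_i,u_i)|^2\le e^{-\sigma a_i}$. ∎

We can now show that every shift contributes to the convergence as though the smallest eigenvalue were of order $\eta$.

THEOREM 1. *Assume (2), and let $c_0=(2\cos2\alpha-1)/22$. Let $\tau_t$ be the sum of $1/|\theta|$ over all shifts in the first $t$ runs, with $\tau_0=0$. Then*

$$D(v_t)\le e^{-c_0(k+1)\eta(\tau_t-\tau_{t-1})}D(v_{t-1}), \tag{9}$$

*and*

$$\frac{\|r_t\|}{\|b\|}\le\kappa^{k/2}e^{-c_0\eta\tau_t}\le\kappa^{k/2}\exp\Big(-\frac{3c_0mt}{4\kappa_e}\Big). \tag{10}$$

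*Proof.* Since $\|A^{-1}\|\le1/h_1$, (10) follows from (9) and Lemmas 1 and 2. To prove (9), use the notation in the proof of Lemma 1, and let

$$s=s_t,\qquad\tau=\tau_t-\tau_{t-1},\qquad\Theta=\operatorname{Re}(\theta_1+\dots+\theta_k),\qquad h=h_{k+1}.$$

The kernel of $s(T)$ has dimension $m$. Let $\mathcal L$ be its orthogonal complement in $\mathcal K_{l+1}(v)$, with orthogonal projector $P_{\mathcal L}$. Let $\Delta$ be the product of the $k+1$ nonzero singular values of $s(T)$.

By (6), the operator $s(T)=s(T)P_{\mathcal L}$ maps $A^iv$ to $A^iv_t$ for $0\le i\le k$. So $D(v_t)/D(v)$ is $\Delta$ times the product of the singular values of $P_{\mathcal L}$ on $\mathcal K_{k+1}(v)$. These singular values are at most one. Therefore

$$\frac{D(v_t)}{D(v)}\le\Delta\,\frac{\|P_{\mathcal L}u\|}{\|u\|}\le\Delta\qquad\text{for every nonzero }u\in\mathcal K_{k+1}(v). \tag{11}$$

Apply Lemma 3 to $T$, taking $0,\theta_1,\dots,\theta_k$ as the $\mu_i$. With $\rho_{ij}=|\theta_i/\theta_j|\le1$, it gives

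$$\Delta\le\prod_{i\le k<j}(1-2\rho_{ij}\cos2\alpha+\rho_{ij}^2)^{1/2}\le\prod_{i\le k<j}(1-22c_0\rho_{ij})^{1/2}\le e^{-11c_0\Theta\tau}. \tag{12}$$

If $\Theta\ge h/10$, then $11\Theta\ge(k+1)\eta$ by (5), and (9) follows.

Now suppose $\Theta<h/10$. Then $h_1+\dots+h_k<h/10$, so Lemma 4 applies. By counting dimensions, there is a nonzero $u\in\mathcal W\cap\mathcal K_{k+1}(v)$. The space $\mathcal K_{m+1}(u)$ has dimension $m+1$ and lies in $\mathcal W\cap\mathcal K_{l+1}(v)$. Take $p$ and $\tilde\tau$ from Lemma 5, with $\sigma=10h/11$. By (6), $p(A)u=p(T)u$.

Let $T_{\mathcal L}$ be the compression of $T$ onto $\mathcal L$. Since the kernel of $s(T)$ is invariant, $P_{\mathcal L}T=T_{\mathcal L}P_{\mathcal L}$, and $T_{\mathcal L}$ has eigenvalues $0,\theta_1,\dots,\theta_k$. Its Hermitian part is positive semidefinite with trace $\Theta$. So $\|T_{\mathcal L}\|\le\Theta\sec\alpha$ by (4). In particular, $\|T_{\mathcal L}\|/|\xi_j|\le1/2$. Using $1-a\ge e^{-2a}$ for $0\le a\le1/2$, and $\sum1/|\xi_j|\le\tilde\tau\sec\alpha$, we get

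$$e^{-5h\tilde\tau/11}\|u\|\ge\|p(T)u\|\ge\|p(T_{\mathcal L})P_{\mathcal L}u\|\ge e^{-4h\tilde\tau/15}\|P_{\mathcal L}u\|.$$

Hence

$$\|P_{\mathcal L}u\|\le e^{-h\tilde\tau/6}\|u\|. \tag{13}$$

It remains to compare $\tilde\tau$ with $\tau$. For $w\in\mathcal U$, write $[w]^2=\operatorname{Re}(Bw,w)$. Split $w=w'+w''$ with $w'\in A\mathcal Y_t$ and $w''\perp A\mathcal Y_t$. The space $A\mathcal Y_t$ is invariant under $B$, so $(Bw',w'')=0$. Thus $(Bw',w')=(Bw',w)$ and $(Bw'',w'')=(Bw,w'')$. By (4),

$$[w']\le\sec\alpha\,[w],\qquad[w'']\le\sec\alpha\,[w].$$

The trace of $G$ on $A\mathcal Y_t$ has real part $\Theta$. So (4), applied to $G$, gives

$$\|w'\|^2=(GBw',w')\le\sec\alpha\,[w']\,\Theta^{1/2}\|w'\|.$$

If $w=Ay$ with $y\in\mathcal K_m(u)$, then $[w]^2\le\|y\|\|w\|\le\|w\|^2/\sigma$. For such $w$,

$$\|w'\|^2\le\sec^4\alpha\,\frac{\Theta}{\sigma}\|w\|^2\le\frac15\|w\|^2.$$

Let $w_1,\dots,w_m$ be orthonormal right singular vectors of the map $w\mapsto w''$ on $A\mathcal K_m(u)$. The $w_i''$ then form an orthogonal basis for the orthogonal complement of $A\mathcal Y_t$ in $\mathcal U$. The compression of $B$ onto that complement has eigenvalues $1/\theta_j$, $j>k$. Taking its trace gives

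$$\tau\cos\alpha\le\sum_{j>k}\operatorname{Re}\frac1{\theta_j}=\sum_i\frac{[w_i'']^2}{\|w_i''\|^2}\le\frac43\cdot\frac54\sum_i[w_i]^2=\frac53\tilde\tau.$$

So $\tilde\tau\ge\tau/2$. Now (11)–(13) give $D(v_t)/D(v)\le e^{-h\tau/12}$. This implies (9), because $(k+1)\eta\le11h/10$ and $c_0\le1/22$. ∎

## 3. The rate of convergence.

The last bound in (10) involves $\kappa_e$, but it does not yet show the acceleration expected from a polynomial of degree $m$. For that we prove a second bound, which is strong when $\tau_t$ is small.

Let $0\le\beta<\pi/2$, $E=\{z\in S_\beta:|z|\le\|A\|\}$, and $\gamma=\pi/(2\pi-2\beta)$. Suppose that

$$\|p(A)\|\le K\max_{z\in E}|p(z)|\quad\text{for all polynomials }p. \tag{14}$$

This is no additional restriction. Crouzeix and Palencia [6] proved that $\|p(A)\|\le(1+\sqrt2)\max_{W(A)}|p|$, so (14) holds with $\beta=\alpha$ and $K=1+\sqrt2$. In the setting of (1), it also holds with $\beta=0$ and $K=\|Z\|\|Z^{-1}\|$.

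LEMMA 6. *Let $A$ be any matrix satisfying (14), with $\|A\|=1$. There are $c_1>0$ and $C_1\ge1$, depending only on $\beta$ and $K$, with the following property. If $0<\omega\le1$ and $d\ge C_1\omega^{-\gamma}$ is an integer, there is a polynomial $f$ of degree at most $d$ such that $f(0)=0$, $f(-\omega)=1$, and $g(z)=(z+\omega)f(z)/z$ satisfies*

$$\|g(A)\|\le\tfrac1{10}e^{-c_1d\omega^\gamma}.$$

*Proof.* We use Faber polynomials, as in [4]. Let $\Phi$ map the exterior of $E$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$. Near the origin, use the variable $\zeta=(-z)^\gamma$. In this variable $\log|\Phi|$ is positive and harmonic on a right half-disk, and it vanishes on the diameter. By reflection, it is comparable to $\operatorname{Re}\zeta$ near zero. So there are $c_1>0$ and $0<\epsilon<1$ such that, for all $0<\omega\le1$,

$$\log|\Phi(-\omega)|\ge4c_1\omega^\gamma,\qquad\log|\Phi(z)|\le2c_1\omega^\gamma\quad(|z|\le\epsilon\omega,\ z\notin E).$$

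Since $E$ is convex, its Faber polynomial $F_d$ satisfies $|F_d|\le2$ on $E$ and $|F_d-\Phi^d|\le1$ outside $E$ [11]. So, for $C_1$ large, $F=F_d/F_d(-\omega)$ is bounded by $\delta=4e^{-2c_1d\omega^\gamma}\le1/2$ on $E$ and on the disk $|z|\le\epsilon\omega$.

Let $f=(F-F(0))/(1-F(0))$. Then $|f|\le4\delta$ on both sets. Using Schwarz's lemma inside the disk, we find $|f(z)/z|\le4\delta/(\epsilon\omega)$ on $E$. Hence $\|g(A)\|\le4K\delta(1+1/\epsilon)$, which gives the result when $C_1$ is large enough. ∎

For $\omega>0$, let $M=A(A+\omega I)^{-1}$. If $u=(A+\omega I)y$, then

$$\operatorname{Re}(Mu,u)=\|Ay\|^2+\omega(Hy,y). \tag{15}$$

There is a corresponding identity for $A^*$. So whenever $H$ is positive definite,

$$\max\{\|Mu\|^2,\|M^*u\|^2\}\le\operatorname{Re}(Mu,u),\qquad\|M\|\le1. \tag{16}$$

THEOREM 2. *Assume (2) and (14). There is $c>0$, depending only on $\alpha$, $\beta$, and $K$, such that for all $b$ and all $m,k,t\ge1$, GMRES with eigenvectors satisfies*

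$$\frac{\|r_t\|}{\|b\|}\le(2\kappa)^k\exp\Big(-c\,t\,\min\Big\{\frac{m}{\kappa_e^{\gamma}},\frac{m^{1/\gamma}}{\kappa_e}\Big\}\Big).$$

*Proof.* Scale so that $\|A\|=1$. If $m<C_1$, then $m\ge C_1^{1-1/\gamma}m^{1/\gamma}$, and (10) is enough. Otherwise let

$$\omega=\max\{\eta,(C_1/m)^{1/\gamma}\}\le1,$$

and take $f$ and $g$ from Lemma 6 with $d=m$. Note that $f(A)=g(A)M$.

We have $r_t=R_t(A)b$, where $R_t=\pi_ts_t\cdots s_1$ and $R_0=\pi_0=1$. Let $\tilde r_t=r_t/R_t(-\omega)$. This is the collinear residual for the system with matrix $A+\omega I$, a device of Frommer and Glässner [10].

Both $\tilde r_t$ and $f(A)\tilde r_{t-1}$ are obtained from $v_{t-1}$ by polynomials of degree at most $l$, and these polynomials agree at $-\omega$. So

$$\tilde r_t-f(A)\tilde r_{t-1}=(A+\omega I)y\quad\text{for some }y\in\mathcal K_l(v_{t-1}).$$

Multiplying by $M$ gives $Ay$, which is orthogonal to $r_t$. Therefore

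$$(M\tilde r_t,\tilde r_t)=(g(A)M\tilde r_{t-1},M^*\tilde r_t).$$

By (16), this implies $\|M\tilde r_t\|\le\|g(A)\|\,\|M\tilde r_{t-1}\|$. Also $\|M^{-1}\|\le2\kappa$, and (5) gives $|R_t(-\omega)|\le(2\kappa)^ke^{\omega\tau_t}$. So

$$\frac{\|r_t\|}{\|b\|}\le(2\kappa)^{k+1}\exp(\omega\tau_t-c_1tm\omega^\gamma). \tag{17}$$

Let $\chi=c_0\eta/(\omega+c_0\eta)$, so that $c_0\eta/(2\omega)\le\chi\le1/22$. Raise (17) to the power $\chi$, raise the first bound in (10) to the power $1-\chi$, and multiply. The unknown quantity $\tau_t$ cancels, leaving

$$\frac{\|r_t\|}{\|b\|}\le(2\kappa)^k\exp\big(-\tfrac12c_0c_1\,t\,m\eta\,\omega^{\gamma-1}\big).$$

Finally, $m\eta\omega^{\gamma-1}$ is either $m\eta^\gamma$ or $C_1^{1-1/\gamma}m^{1/\gamma}\eta$. ∎

For $\beta=0$, the minimum in Theorem 2 is $\min\{m/\sqrt{\kappa_e},m^2/\kappa_e\}$. When $\kappa_e\ge2$, this is within constant factors of the exponent in the optimal Chebyshev bound of degree $m$ for condition number $\kappa_e$.

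The next theorem shows that eigenvectors are found for eigenvalues well below $\eta$. For those eigenvalues, the exact deflation bound holds in the limit with no loss in the constants.

THEOREM 3. *Assume (2), and suppose the method does not terminate.*

(i) *Let $\lambda$ be a nondefective eigenvalue with $|\lambda|\le c_0\eta/4$ and spectral projector $\Pi_\lambda$. If $z=\Pi_\lambda b\ne0$, then*

$$\sin\angle(z,\mathcal Y_t)=O\big(e^{-3c_0mt/(8\kappa_e)}\big)\quad\text{as }t\to\infty.$$

(ii) *If $A=Z\Lambda Z^{-1}$ is diagonalizable, then*

$$\limsup_{t\to\infty}\frac{\|r_{t+1}\|}{\|r_t\|}\le\|Z\|\|Z^{-1}\|\min_{p\in\mathcal P_m}\ \max_{|\lambda_i|>c_0\eta/4}|p(\lambda_i)|.$$

*Proof.* Let $a_t=s_t(\lambda)\cdots s_1(\lambda)$ and $\epsilon_t=e^{-c_0\eta\tau_t/2}$. By (5), every shift has modulus at least $\eta$. So $|a_t|\ge e^{-2|\lambda|\tau_t}\ge\epsilon_t$, and (10) gives $\|r_t\|=O(\epsilon_t|a_t|)$. Since $\Pi_\lambda r_t=\pi_t(\lambda)a_tz$, we have $\pi_t(\lambda)\to0$.

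Let $\delta$ be half the distance from $\lambda$ to the rest of the spectrum. Write $\pi_t=\phi_t\psi_t$, where $\phi_t$ contains the factors $1-z/\theta_i$ with $|\theta_i-\lambda|\le\delta$. By (5), $|\psi_t(\lambda)|$ is bounded away from zero. So for large $t$, $\phi_t$ is not constant, and $y_t=\psi_t(A)v_t$ lies in $\mathcal Y_t$.

Now $\phi_t(A)y_t=r_t$, and $\phi_t(A)$ has a uniformly bounded inverse on the range of $I-\Pi_\lambda$. Hence $(I-\Pi_\lambda)y_t=O(\epsilon_t|a_t|)$, while $\Pi_\lambda y_t=\psi_t(\lambda)a_tz$. This proves (i), because $\tau_t\ge3mt/(4\|A\|)$.

For (ii), fix $p\in\mathcal P_m$. The norm of $r_{t+1}$ is at most the distance from $p(A)r_t$ to $A\mathcal Y_t$. For each eigenvalue with $|\lambda|\le c_0\eta/4$, the vector $\Pi_\lambda p(A)r_t$ is a multiple of $\Pi_\lambda b$ with norm $O(\|r_t\|)$. By (i), its distance to $A\mathcal Y_t$ is $o(\|r_t\|)$. The rest of $p(A)r_t$ has norm at most $\|Z\|\|Z^{-1}\|\|r_t\|$ times the maximum of $|p|$ over the other eigenvalues. ∎

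Suppose the eigenvalues are positive and $j$ of them are at most $c_0\eta/4$. Then (ii) gives the bound (1) in the limit, with $\lambda_{j+1}$ in place of $\lambda_{k+1}$.

## 4. Examples.

The first two examples satisfy (2). The third shows what can happen in a wider sector.

*Example* 1. Let $A=\Lambda+0.1N$, where $\Lambda=\mathrm{diag}(1,2,\dots,n)$ and $N$ has ones on the superdiagonal. For $n=1000$, this is the first test matrix in [13]. We have $|h_i-i|\le0.1$, and (2) holds with $\tan\alpha=1/9$. Also $A=e^{0.1N}\Lambda e^{-0.1N}$, so (14) holds with $\beta=0$ and $K=e^{0.2}$. Here $\kappa_e$ is about $2n/(k+2)$. The exponent per run in Theorem 2 is at least an absolute constant times

$$\min\Big\{m\sqrt{\frac{k+1}{n}},\ \frac{m^2(k+1)}{n}\Big\}.$$

The first term has the factor $\sqrt{k+1}$ that Morgan predicted from exact eigenvectors. For short runs, the factor is $k+1$.

*Example* 2. Discretize $-u_{xx}-u_{yy}-au_x$ on the unit square with central differences and zero boundary values. Then $H$ is the discrete negative Laplacian, and $h_1\ge16$. The Cauchy–Schwarz inequality gives $|\operatorname{Im}(Ay,y)|\le|a|(Hy,y)^{1/2}\|y\|$. So we may take $\tan\alpha=|a|/4$ on every mesh. This covers the case $a=1$ in [13], but not the strongly convective cases there. Condition (2) is unchanged when $A$ is replaced by $C^{-1}AC^{-*}$, so it also survives split preconditioning with any Hermitian positive definite preconditioner $CC^*$.

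*Example* 3. If $\alpha>\pi/6$, then $|1-e^{2i\alpha}|>1$. A shift on one edge of the sector can then amplify eigenvectors belonging to the other edge. The method may keep those eigenvectors forever and never deflate a single tiny eigenvalue.

THEOREM 4. *Let $\pi/6<\alpha<\pi/2$ and $m,k\ge1$. There is a constant $C=C(\alpha,m)$ with the following property. For every $0<\epsilon<1$ there is a complex normal matrix of order $m+k+1$, with $h_1>0$, $W(A)\subset S_\alpha$, and $\|A\|/h_2\le C$, such that*

$$\|r_{t+1}\|\ge(1-\epsilon)\|r_t\|>0\quad\text{for all }t\ge1$$

*for every $b$ in a nonempty open set.*

Here $\kappa_e\le2C$. So Theorem 2 fails for these angles, even if $(2\kappa)^k$ is replaced by an arbitrary function of $A$ and $b$.

*Proof.* Let $s_*(z)=\prod_{i=0}^{m-1}(1-z/R^i)$. Fix $R>1$ so large that

$$(\sqrt R-1)(1-R^{-1/2})^m>1,\qquad 2\sin\alpha\,(1-1/R)^m>1.$$

Choose $1-\epsilon<\rho<1$. The first inequality gives $(-1)^js_*(R^{j-1/2})>1$ for $1\le j\le m$. So there are $\lambda_0\in(0,1)$ and $\lambda_j\in(R^{j-1},R^{j-1/2})$ with

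$$s_*(\lambda_j)=(-1)^j\rho,\qquad0\le j\le m.$$

The second inequality gives $|s_*(e^{2i\alpha})|>1$. So there are distinct $\mu_1,\dots,\mu_k$, with argument $2\alpha$ and modulus in $(1/2,1)$, such that $|s_*(\mu_i)|>1$. Let

$$A=e^{-i\alpha}\,\mathrm{diag}(\lambda_0,\dots,\lambda_m,\mu_1,\dots,\mu_k).$$

Then $W(A)\subset S_\alpha$ and $\|A\|/h_2\le2R^m\sec\alpha$. The scalar $e^{-i\alpha}$ does not affect the residuals, so we drop it.

Since the order is $l+1$, a run can be computed explicitly. Formulas of this kind appear for ordinary GMRES in [5], [12], [22]. Index components by the eigenvalues $a$, and let $L_a=\prod_{a'\ne a}(1-a/a')^{-1}$. By interpolation, the condition $q(0)=1$ is $\sum_aL_aq(a)=1$. Suppose the starting vector $v$ of a run has no zero component. Minimizing $\sum_a|q(a)v_a|^2$ gives

$$\|r\|^{-2}=\sum_a\frac{|L_a|^2}{|v_a|^2},\qquad q(z)=\sum_aw_a\prod_{a'\ne a}(1-z/a'),\qquad w_a=\|r\|^2\frac{|L_a|^2}{|v_a|^2}.$$

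The weights $w_a$ sum to one, and $q(a)=w_a/L_a$. Write $q=\pi_ws_w$ as in Lemma 1. The weights and residual of the next run satisfy

$$w_a^+=\frac{w_a}{\Gamma(w)|s_w(a)|^2},\qquad\frac{\|r\|^2}{\|r^+\|^2}=\Gamma(w),\qquad\text{where }\ \Gamma(w)=\sum_a\frac{w_a}{|s_w(a)|^2}. \tag{18}$$

Let $\pi_*(z)=\prod_i(1-z/\mu_i)$ and

$$L_j'=L_{\lambda_j}\pi_*(\lambda_j)=\prod_{i\ne j}(1-\lambda_j/\lambda_i)^{-1}.$$

The sign of $L_j'$ is $(-1)^j$. Define $w^*$ by $w^*_{\mu_i}=0$ and $w^*_{\lambda_j}=L_j's_*(\lambda_j)>0$. Interpolating $s_*$ at the $\lambda_j$ shows that these weights sum to one and give $q=\pi_*s_*$. The zeros of this polynomial are simple, and those of $\pi_*$ are strictly the smallest in modulus. So $\pi_w$ and $s_w$ are smooth functions of $w$ near $w^*$. Also $\Gamma(w^*)=\rho^{-2}$.

We show that $w^*$ is a stable fixed point of (18). Let

$$\delta(w)=\sum_iw_{\mu_i},\qquad\Omega(w)=\max_j\log\frac{w_{\lambda_j}}{w^*_{\lambda_j}}-\min_j\log\frac{w_{\lambda_j}}{w^*_{\lambda_j}}.$$

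Since $|s_*(\mu_i)|>\rho$, there is $\vartheta<1$ such that $\delta(w^+)\le\vartheta\,\delta(w)$ near $w^*$.

When $\delta(w)=0$, the polynomial $q$ vanishes at every $\mu_i$, so $\pi_w=\pi_*$. Hence $\pi_w=\pi_*+O(\delta(w))$ near $w^*$, and

$$s_w(\lambda_j)=\frac{w_{\lambda_j}}{L'_j}\big(1+O(\delta(w))\big).$$

Substituting in (18) gives

$$\frac{w^+_{\lambda_j}}{w^*_{\lambda_j}}=\frac{1+O(\delta(w))}{\rho^2\Gamma(w)}\cdot\frac{w^*_{\lambda_j}}{w_{\lambda_j}}.$$

Thus $\Omega(w^+)\le\Omega(w)+C_2\delta(w)$ for some $C_2>0$. It follows that $\Omega+C_2\delta/(1-\vartheta)$ does not increase near $w^*$.

The small sublevel sets of this function are therefore invariant, and they form a basis of neighborhoods of $w^*$ in the simplex of weights. Choose an open one on which $\Gamma<(1-\epsilon)^{-2}$. The vectors $b$ with no zero component whose weights lie in it form the required open set. ∎

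## 5. A safeguarded procedure.

Section 5 of [13] looks for a test that decides when the approximate eigenvectors should be given up. The volume provides one, since it can be computed from the small Hessenberg matrix.

Any $s\in\mathcal P_m$ can be used for the restart $v_t=s(A)v_{t-1}$. Because $s(0)=1$, the vector $v_t$ is the residual of a known approximate solution. As in implicit restarting [20], the action of $A$ on $\mathcal K_k(v_t)$ is already known, so the next run needs only $m$ matrix-vector products. We keep the harmonic Ritz vectors unless another polynomial gives a smaller volume.

ONE RUN OF THE SAFEGUARDED METHOD

1. *Minimize:* Complete $l$ steps of GMRES from the residual $v_{t-1}$, where $v_0=b$. This gives $x_t$ and $r_t$. Stop if $r_t=0$.
2. *Form candidates:* For $d=1,\dots,m$ do the following. Let $X$ be an orthonormal basis for $\mathcal K_{k+1}(v_{t-1})$. Repeat $\lfloor m/d\rfloor$ times: find $p\in\mathcal P_d$ that minimizes $\|p(A)X\|_F$, and replace $X$ by an orthonormal basis for the range of $p(A)X$. Let $s^{(d)}$ be the product of these polynomials.
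3. *Restart:* Among $s^{(1)},\dots,s^{(m)}$ and the harmonic shift polynomial, if it exists, choose the $s$ that minimizes $D(s(A)v_{t-1})$. Let $v_t=s(A)v_{t-1}$.

Step 2 consists of small linear least squares problems in the coordinates of $\mathcal K_{l+1}(v_{t-1})$. It needs no further products with $A$ and no information about the spectrum. The residual norms need not be monotone when the harmonic polynomial is rejected.

THEOREM 5. *Let $A$ be nonsingular, and let $\kappa_0=\|A\|\|A^{-1}\|$. The safeguarded method satisfies the following bounds for every $b$.*

(i) *If $\eta>0$, even with $H$ indefinite, then*

$$\frac{\|r_t\|}{\|b\|}\le\kappa_0^{k/2}(1-\kappa_e^{-2})^{mt/2}.$$

(ii) *Suppose $h_1>0$, $W(A)\subset S_\alpha$ with $\alpha<\pi/2$, and (14) holds. For $0\le j\le k$, let $\hat\kappa=\|A\|/h_{j+1}$. Then*

$$\frac{\|r_t\|}{\|b\|}\le\kappa_0^{k/2}\exp\Big(-c\,t\,\frac{k+1-j}{k+1}\min\Big\{\frac{m}{\hat\kappa^{\gamma}},\frac{m^{1/\gamma}}{\hat\kappa}\Big\}\Big),$$

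*where $c>0$ depends only on $\alpha$, $\beta$, and $K$.*

*Proof.* Scale so that $\|A\|=1$. For $p\in\mathcal P_k$, the product $ps$ is in $\mathcal P_l$, so $\|r_t\|\le\|p(A)v_t\|$. By Lemma 2, it is enough to bound the reduction of $D^{1/(k+1)}$ for one candidate. By the arithmetic-geometric mean inequality, each repetition in step 2 multiplies $D^{1/(k+1)}$ by at most $\|p(A)X\|_F/\sqrt{k+1}$.

For (i), take $d=1$. Since $\operatorname{trace}(X^*HX)\ge(k+1)\eta$, we have $\|(I-\eta A)X\|_F^2\le(k+1)(1-\eta^2)$. There are $m$ repetitions.

For (ii), let $h=h_{j+1}$ and $\nu=(k+1-j)/(k+1)$. If $m<C_1$, take $d=1$. By (7), which holds for all $\alpha<\pi/2$,

$$\|(I-\cos^2\!\alpha\,A)X\|_F^2\le(k+1)(1-\nu h\cos^2\alpha),$$

and this is enough.

Otherwise let $\omega=\max\{h,(C_1/m)^{1/\gamma}\}$ and $d=\lceil C_1\omega^{-\gamma}\rceil\le m$. With $f$ and $g$ from Lemma 6, let

$$p(z)=1-\frac{z(1-f(z))}{z+\omega}.$$

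Then $p\in\mathcal P_d$ and $p(A)=I-M+Mg(A)M$. Write $a=\operatorname{Re}(Mu,u)$. By (16), $\|(I-M)u\|^2\le\|u\|^2-a$ and $\|M^*(I-M)u\|\le2\sqrt a$. Since $\|g(A)\|\le1/10$,

$$\|p(A)u\|^2\le\|u\|^2-a+0.4a+0.01a\le\|u\|^2-a/2.$$

Suppose $u=(A+\omega I)y$ with $(Hy,y)\ge h\|y\|^2$. Then (15) gives $\|u\|^2\le(2+\omega/h)a\le3\omega a/h$. This holds on a subspace of codimension $j$. So all but at most $j$ eigenvalues of the positive definite matrix $\operatorname{Re}M$ are at least $h/(3\omega)$. Therefore

$$\|p(A)X\|_F^2\le(k+1)\Big(1-\frac{\nu h}{6\omega}\Big).$$

There are $\lfloor m/d\rfloor\ge m\omega^\gamma/(4C_1)$ repetitions. So each run multiplies $D^{1/(k+1)}$ by at most $\exp(-\nu mh\omega^{\gamma-1}/(48C_1))$. The two possible values of $\omega$ give the two terms in the minimum. ∎

With $k=4$, part (i) covers Examples 2 and 3 of [13], whose Hermitian parts are indefinite. Part (ii) covers the circle of eigenvalues in Example 5 and all of the convection problems in Example 6.

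## 6. Conclusion.

When the Hermitian part is positive definite and the field of values lies in a sector of half-angle less than $\pi/6$, GMRES with eigenvectors needs no assumption about the vectors it saves. The volume of the saved Krylov basis decreases at every restart, and this forces convergence at a rate governed by the mean of the $k+1$ smallest eigenvalues of the Hermitian part. For any larger half-angle, the method can keep the wrong eigenvectors for an open set of right-hand sides. Choosing the restart by its volume restores a deflated rate for all half-angles less than $\pi/2$.

The constants in our bounds have not been optimized, so the bounds give orders of magnitude and not iteration counts. We have not treated rounding errors, the boundary case $\alpha=\pi/6$, or implementations that vary $k$. The matrices in Theorem 4 are complex, and the critical angle for real data may be larger.
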